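# Reinforcement Learning with General Utilities: Global Optimality without Concavity at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) with general utilities on large state-action spaces, where occupancy measures are approximated by linear combinations of $m$ known features. For non-concave utilities, existing guarantees in this setting stop at first-order stationarity, and they require the features to fit every policy that the algorithm visits. We show that global optimality is attainable as soon as the features fit the occupancy measure of one optimal policy. Our algorithm returns an $\varepsilon$-optimal stationary policy from $\tilde{\mathcal O}\big(m^2C(1-\gamma)^{-4}\varepsilon^{-2}\big)$ trajectories, where $C$ is the distribution mismatch coefficient of that policy. For bounded $C$, we prove a lower bound that matches in $m$, $1-\gamma$ and $\varepsilon$ simultaneously, up to logarithms. Concave utilities admit a rate linear in $m$, so non-concavity has a real but only polynomial statistical cost.

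## 1. Introduction

Many goals in sequential decision making are nonlinear functions of the state-action occupancy measure. Imitation, exploration and constrained control lead to concave utilities (Hazan et al., 2019; Zhang et al., 2020; Zahavy et al., 2021). Other goals are not concave, such as behaving differently from a set of known skills, or imitating whichever of several experts is easiest to follow.

Barakat, Fatkhullin and He (2023) proposed to handle large state-action spaces by approximating occupancy measures with linear features. Their policy gradient method reaches an $\varepsilon$-stationary point with $\tilde{\mathcal O}(\varepsilon^{-4})$ samples, provided that the features approximate the occupancy measure of every iterate. Their global guarantee for general utilities uses a tabular occupancy estimate, a concave utility and a locally invertible policy parametrization. They asked for global guarantees under milder assumptions and for better ways to address large spaces.

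The most economical assumption of this kind is that the features describe only the solution. It is not obvious that such an assumption is useful. Its analogue for value functions, linearity of $Q^\star$, allows exponential sample complexity even with a simulator (Weisz et al., 2021). It also says nothing about the policies that the agent runs while learning.

We show that the assumption suffices, and we determine its cost.

- **Global optimality.** For Lipschitz utilities, concave or not, an elimination algorithm finds an $\varepsilon$-optimal stationary policy from $\tilde{\mathcal O}(m^2C(1-\gamma)^{-4}\varepsilon^{-2})$ trajectories (Theorem 4.4). It tolerates approximation error and assumes nothing about transitions or value functions.
- **No coverage assumption with a simulator.** With a simulator, $C$ can be replaced by $4m$. The bound then has no dependence on the number of states or actions (Corollary 4.6).
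- **A matching lower bound.** Every algorithm needs $\tilde\Omega(m^2(1-\gamma)^{-4}\varepsilon^{-2})$ trajectories, already with two actions and $C=8$ (Theorem 5.1). This exceeds the upper bound for concave utilities (Proposition 4.7) by a factor $m$, up to logarithms. The lower bound is the main technical contribution.

**Related works.** The closest results fall into three groups.

**RL with general utilities.** Zhang et al. (2020, 2021) obtain global guarantees from hidden concavity. Barakat et al. (2025) estimate the occupancy measure of each iterate by maximum likelihood. They prove global optimality for concave utilities and stationarity otherwise. Lin et al. (2026) treat concave utilities under linear or bilinear dynamics. We know of no published global guarantee for non-concave utilities with occupancy features.

**Approximating occupancy measures.** Abbasi-Yadkori et al. (2014) restrict the dual linear program to a feature span, and we use their policy parametrization. Their method reads entries of the product of the transition matrix with the features, which trajectories do not provide. Bas-Serrano and Neu (2020) and Zhan et al. (2022) also require a realizable value function, and Huang et al. (2023) assume low-rank dynamics. Bagnell et al. (2003) show that *knowing* the state distribution of a good policy is enough to compete with it. Our upper bound combines the performance difference lemma (Kakade and Langford, 2002) with the optimistic elimination principle of Jiang et al. (2017) and Du et al. (2021).

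**Lower bounds.** Hiding latent variables behind random state names is an established technique (Sekhari et al., 2021; Foster et al., 2022; Krishnamurthy et al., 2025). We also use a soft-covering argument (Wyner, 1975) and a form of the principle that random coordinates of a high-entropy string are hard to predict (Nisan and Zuckerman, 1996). We prove the versions that we need.

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $v_+$, $v_-$ for the positive and negative parts of a vector $v$.

**Markov decision process with general utility.** The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large, and $\mathcal X=\mathcal S\times\mathcal A$. The initial distribution $\rho$ has full support, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A policy $\pi$ has occupancy measure
$$\lambda^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P_{\rho,\pi}(s_t=s,\ a_t=a),$$
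of total mass $H$. Given $F:\mathbb R^{\mathcal X}\to\mathbb R$, let $F^\star=\max_\pi F(\lambda^\pi)$.

**Policy parametrization.** A feature map $\phi:\mathcal X\to\mathbb R^m$ with linearly independent coordinates defines the space $\mathcal V=\{\langle\phi(\cdot),\omega\rangle:\omega\in\mathbb R^m\}$. For $v\in\mathcal V$, let
$$\pi_v(a|s)=\frac{v_+(s,a)}{\sum_{a'}v_+(s,a')},$$
with the uniform distribution when the denominator vanishes.

**Problem formulation.** The agent knows $F$, $\phi$, $\rho$ and $\gamma$, but not the transition kernel. It samples trajectories that start from $\rho$, and it seeks a policy with $F(\lambda^\pi)\ge F^\star-\varepsilon$. Put $\mu(s,a)=\rho(s)/|\mathcal A|$ and
$$\|v\|_\mu^2=\sum_x\frac{v(x)^2}{\mu(x)},\qquad M=\sum_x\frac{\phi(x)\phi(x)^T}{\mu(x)}.$$
For $v=\langle\phi,\omega\rangle$ we have $\|v\|_\mu^2=\omega^TM\omega$ and $\|v\|_1\le\|v\|_\mu$.

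**Advantage identities.** For a reward $r:\mathcal X\to[-1,1]$, let $A_r^\pi=Q_r^\pi-V_r^\pi$, so that $|A_r^\pi|\le2H$. For all stationary policies $\pi,\pi'$ and all $v\in\mathcal V$,
$$\langle\lambda^{\pi'},A_r^\pi\rangle=\langle\lambda^{\pi'}-\lambda^\pi,r\rangle,\qquad \langle v_+,A_r^{\pi_v}\rangle=0.\tag{1}$$
The first identity is the performance difference lemma. The second holds because $v_+(s,\cdot)$ is a multiple of $\pi_v(\cdot|s)$ at every state.

**Stochastic estimates.** We use the standard random-horizon estimator. A trajectory $\tau$ has an independent length $|\tau|$ with $\mathbb P(|\tau|>t)=\gamma^{t/2}$, and
$$\lambda(\tau)=\sum_{t<|\tau|}\gamma^{t/2}\delta_{s_t,a_t}.$$
This is an unbiased estimate of the occupancy measure. Its mass and the expected length are both at most $2H$.

An *advantage sample* $(x,\hat A)$ for $(\pi,r)$ costs one trajectory. Draw $x=(s,a)\sim\mu$ and toss a fair coin. On heads, play $a$ at $s$, then follow $\pi$, and set $\hat A=2\langle\lambda(\tau),r\rangle$. On tails, follow $\pi$ from $s$ and set $\hat A=-2\langle\lambda(\tau),r\rangle$. Then $|\hat A|\le4H$ and $\mathbb E[\hat A\mid x]=A_r^\pi(x)$.

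## 3. Optimistic Occupancy Elimination Algorithm

The algorithm compares measures through a known map $\psi$ from $\mathcal X$ to the unit ball of a Euclidean space of any dimension. We write $\Psi v=\sum_xv(x)\psi(x)$.

Each $v\in\mathcal V$ is treated as a prediction of the occupancy measure of $\pi_v$. The algorithm tries the prediction with the highest utility. If the prediction is wrong, some reward $r$ separates $v$ from $\lambda^{\pi_v}$. Consider the affine function
$$\ell(w)=\langle w-\lambda^{\pi_v},r\rangle-\langle w,A_r^{\pi_v}\rangle .$$
By (1), it vanishes at every true occupancy measure. At a nonnegative $v$ it equals the prediction error. Each failure therefore yields a linear equation that the optimum satisfies and the failed candidate violates.

> **Algorithm 1: Optimistic Occupancy Elimination**
>
> **Input:** batch size $n$, bounds $C\ge1$ and $\varepsilon_{\rm app}\ge0$.
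>
> Set $J=\lfloor(m+1)\log_2(n+1)\rfloor+1$ and $\beta=\sqrt J\,\big(40H^2\sqrt{C/n}+3H\varepsilon_{\rm app}\big)$.
>
> Set $\mathcal K=\{v\in\mathcal V:\ \|v\|_\mu\le H\sqrt C,\ \|v_-\|_1\le\varepsilon_{\rm app}\}$.
>
> **For** $j=1,\dots,J$:
> 1. Let $v_j$ maximize $F$ over $\{v\in\mathcal K:\sum_{i<j}\hat\ell_i(v)^2\le\beta^2\}$, and let $\pi_j=\pi_{v_j}$.
> 2. Let $z_j$ be the average of $\Psi\lambda(\tau)$ over $n$ trajectories of $\pi_j$.
> 3. If $\|\Psi v_j-z_j\|\le3\beta$, **return** $\pi_j$.
> 4. Set $y_j=(\Psi v_j-z_j)/\|\Psi v_j-z_j\|$ and $r_j=\langle y_j,\psi(\cdot)\rangle$.
> 5. Draw $n$ new advantage samples $(x_i,\hat A_i)$ for $(\pi_j,r_j)$ and define
> $$\hat\ell_j(v)=\langle y_j,\Psi v-z_j\rangle-\frac1n\sum_{i=1}^n\frac{v(x_i)}{\mu(x_i)}\hat A_i .$$
>
> If the set in step 1 is empty or the loop ends, return any policy.

**Remark 3.1.** Our guarantees concern samples. Step 1 uses none. It maximizes a known function over an $m$-dimensional convex set, and it is a convex program when $F$ is concave. Some global optimization is unavoidable in general: with one state and $m$ actions, the problem is to maximize an arbitrary Lipschitz function on a simplex.

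## 4. Convergence Analysis

We make one assumption on the utility and one on the features. All proofs are in the appendices.

**Assumption 4.1.** For all $v,v'\in\mathbb R^{\mathcal X}$, $\ |F(v)-F(v')|\le\|\Psi(v-v')\|$.

**Assumption 4.2.** There are an optimal occupancy measure $\lambda^\star$ and $v^\star\in\mathcal V$ such that $\|v^\star-\lambda^\star\|_1\le\varepsilon_{\rm app}$ and $\|v^\star\|_\mu^2\le H^2C$.

Assumption 4.1 covers expected returns, maximum mean discrepancies and Lipschitz functions of any number of feature expectations. When $\varepsilon_{\rm app}=0$, the smallest valid $C$ is the second moment under $\mu$ of $(1-\gamma)\lambda^\star/\mu$. It is at most $|\mathcal A|/\min_s\rho(s)$, the factor that appears in the analysis of Barakat et al. (2023).

**Remark 4.3.** Up to scaling, Assumption 4.1 is weaker than the smoothness assumption of that paper. Suppose that its bounds $\|\nabla F\|_\infty\le l_\lambda$ and $\|\nabla F(v)-\nabla F(v')\|_\infty\le L_\lambda\|v-v'\|$ hold on a neighborhood of the ball $\{\|v\|_1\le H\}$. For $v$ in the ball and small $w$,
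$$F(v+w)-F(v)-F(w)+F(0)=\int_0^1\langle\nabla F(w+tv)-\nabla F(tv),v\rangle\,dt\le HL_\lambda\|w\|.$$
Letting $w\to0$ gives $\|\nabla F(v)-\nabla F(0)\|\le HL_\lambda$. Take $\psi(x)=(\partial_xF(0)/l_\lambda,\ \delta_x)/\sqrt2$. Then $F/(\sqrt2(l_\lambda+HL_\lambda))$ satisfies Assumption 4.1 on the ball, and a Lipschitz extension satisfies it everywhere.

### 4.1 Global optimality

**Theorem 4.4.** Let Assumptions 4.1 and 4.2 hold. Algorithm 1 uses at most $2nJ$ trajectories. With probability at least $9/10$, it returns a stationary policy $\hat\pi$ such that
$$F^\star-F(\lambda^{\hat\pi})\le160H^2\sqrt{JC/n}+13H\sqrt J\,\varepsilon_{\rm app}.$$
Hence error $\varepsilon+\tilde{\mathcal O}(H\sqrt m\,\varepsilon_{\rm app})$ is reached with
$$\tilde{\mathcal O}\left(\frac{m^2C}{(1-\gamma)^4\varepsilon^2}\right)\text{ trajectories.}$$

**Remark 4.5.** The proof does not use the optimality of $\lambda^\star$. The algorithm competes with any fixed policy whose occupancy measure satisfies the two inequalities of Assumption 4.2.

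With a simulator, advantage samples can start from any distribution $\mu$ that the agent chooses.

**Corollary 4.6.** Let Assumption 4.1 hold, and let some optimal occupancy measure be within $\varepsilon_{\rm app}\le H$ of $\mathcal V$ in $\ell_1$ norm. With a simulator, the accuracy of Theorem 4.4 is reached with $\tilde{\mathcal O}(m^3(1-\gamma)^{-5}\varepsilon^{-2})$ transitions in expectation, for every initial distribution.

### 4.2 Concave utilities

The following bound serves as a benchmark for the cost of non-concavity.

**Proposition 4.7.** Let Assumptions 4.1 and 4.2 hold with $\varepsilon_{\rm app}=0$, and let $F$ be concave. A mixture of policies with expected error at most $\varepsilon$ can be found from $\mathcal O(mC(1-\gamma)^{-4}\varepsilon^{-2})$ trajectories.

## 5. Minimax Lower Bound

Algorithm 1 learns about $m$ equations, each to accuracy about $\varepsilon/\sqrt m$. It also uses a whole trajectory to learn about a single state-action pair. Both choices look wasteful, but the resulting rate cannot be improved.

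**Theorem 5.1.** There is an absolute constant $K$ with the following property. Let $\iota=\log(mH/\varepsilon)$, and suppose that
$$\varepsilon\le\frac1{K\sqrt m},\qquad \min\{m,H\}\ge K\iota.$$
Then there are a state space, two actions, an initial distribution, at most $m$ features and a utility satisfying Assumption 4.1 for which the following holds. Suppose an agent returns an $\varepsilon$-optimal policy with probability at least $2/3$ for every transition kernel that satisfies Assumption 4.2 with $\varepsilon_{\rm app}=0$ and $C=8$. Then its budget is at least
$$\frac{m^2}{K(1-\gamma)^4\varepsilon^2\iota^3}\ \text{ trajectories.}$$
The trajectories may have unlimited length, and the returned policy may be a mixture or depend on the history.

In this regime, Theorems 4.4 and 5.1 give the minimax number of trajectories for bounded mismatch:
$$\tilde\Theta\left(\frac{m^2}{(1-\gamma)^4\varepsilon^2}\right).$$

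## 6. Perspectives

Features that describe one optimal occupancy measure make global optimization statistically tractable without concavity. Three quantitative questions remain open: the optimal dependence on $C$, the optimal rate with a simulator, and the necessity of the factor $\sqrt m$ in the approximation error. Our termination argument uses linearity of the feature class, so neural classes would need a new idea. Utilities such as the entropy, which do not satisfy Assumption 4.1 with a dimension-free constant, are not covered.

# Appendix

## A. Proofs for Section 4

### A.1 Proof of Theorem 4.4

Write $A_j=A_{r_j}^{\pi_j}$ and $\sigma=H^2\sqrt{C/n}$. The sampling errors of round $j$ are
$$e_j=\Psi\lambda^{\pi_j}-z_j,\qquad q_j(v)=\langle v,A_j\rangle-\frac1n\sum_i\frac{v(x_i)}{\mu(x_i)}\hat A_i .$$

**Step 1: a good event.** We have $\mathbb E\|e_j\|^2\le4H^2/n\le4\sigma^2$. Both $v^\star$ and $v_j$ lie in $\mathcal K$ and are fixed before the advantage samples are drawn. For either of them,
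$$\mathbb E\,q_j(v)^2\le16H^2\cdot H^2C/n=16\sigma^2.$$

For $v=\langle\phi,\omega\rangle\in\mathcal K$, set $\tilde v=\big(1,\ M^{1/2}\omega/(H\sqrt C)\big)$, so that $\|\tilde v\|^2\le2$. Then $\hat\ell_j(v)=\langle b_j,\tilde v\rangle$, where
$$b_j=\Big(-\langle y_j,z_j\rangle,\ \ H\sqrt C\,M^{-1/2}\Big[\sum_x\phi(x)r_j(x)-\frac1n\sum_i\frac{\phi(x_i)}{\mu(x_i)}\hat A_i\Big]\Big).$$
Since $\langle v,r_j\rangle\le\|v\|_\mu$ on $\mathcal V$, we have $\|M^{-1/2}\sum_x\phi(x)r_j(x)\|\le1$. Also,
$$\mathbb E_{x\sim\mu}\|M^{-1/2}\phi(x)/\mu(x)\|^2=m.\tag{2}$$
Therefore $\mathbb E\|b_j\|^2\le4H^2+H^2C(2+32H^2m)\le38mn\sigma^2$.

Count the quantities of unexecuted steps as zero, and let
$$Z=\sum_{j\le J}\Big(\|e_j\|^2+q_j(v^\star)^2+q_j(v_j)^2+\frac{\|b_j\|^2}{mn}\Big).$$
Then $\mathbb EZ\le74J\sigma^2$. By Markov's inequality, $Z\le740J\sigma^2$ with probability at least $9/10$. We work on this event, on which $\sqrt{2Z}\le40\sqrt J\sigma\le\beta$.

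**Step 2: $v^\star$ is never eliminated.** The first identity in (1) gives
$$\hat\ell_j(v^\star)=\langle v^\star-\lambda^\star,\ r_j-A_j\rangle+\langle y_j,e_j\rangle+q_j(v^\star).$$
The first term is at most $3H\varepsilon_{\rm app}$ in absolute value. Hence
$$\Big(\sum_j\hat\ell_j(v^\star)^2\Big)^{1/2}\le3H\sqrt J\,\varepsilon_{\rm app}+\sqrt{2Z}\le\beta .$$
In every round, therefore, $F(v_j)\ge F(v^\star)\ge F^\star-\varepsilon_{\rm app}$.

**Step 3: the algorithm returns at step 3.** Suppose that round $j$ does not return. The second identity in (1) gives $|\langle v_j,A_j\rangle|\le2H\varepsilon_{\rm app}$. Thus
$$\hat\ell_j(v_j)=\|\Psi v_j-z_j\|-\langle v_j,A_j\rangle+q_j(v_j)\ge3\beta-2H\varepsilon_{\rm app}-\sqrt Z\ge2\beta .$$

Let $\Sigma_j=\beta^2I+\sum_{i<j}b_ib_i^T$. Feasibility of $v_j$ gives $\tilde v_j^T\Sigma_j\tilde v_j\le3\beta^2$. By the Cauchy–Schwarz inequality, $b_j^T\Sigma_j^{-1}b_j\ge4/3$, and so $\det\Sigma_{j+1}\ge2\det\Sigma_j$.

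If none of the $J$ rounds returned, the arithmetic-geometric mean inequality would give
$$2^J\le\frac{\det\Sigma_{J+1}}{\det\Sigma_1}\le\Big(1+\frac{mnZ}{(m+1)\beta^2}\Big)^{m+1}\le(1+n)^{m+1}.$$
This contradicts the choice of $J$.

**Step 4: conclusion.** In the round that returns, $\|\Psi(v_j-\lambda^{\pi_j})\|\le3\beta+\|e_j\|\le4\beta$. Assumption 4.1 and Step 2 yield $F(\lambda^{\pi_j})\ge F^\star-\varepsilon_{\rm app}-4\beta$, which implies the stated bound. Taking $n=\tilde{\mathcal O}(mCH^4/\varepsilon^2)$ gives the sample complexity. ∎

### A.2 Proof of Corollary 4.6

We use the change of density of Lewis (1978). Minimize $\log\det M$ over positive probability vectors $\mu$ on $\{x:\phi(x)\ne0\}$. The objective tends to infinity at the boundary, so an interior minimizer exists.

The Lagrange condition says that $\phi(x)^TM^{-1}\phi(x)/\mu(x)^2$ does not depend on $x$. By (2), it equals $m$. Every $v\in\mathcal V$ thus satisfies $|v(x)|\le\sqrt m\,\mu(x)\|v\|_\mu$. Multiplying by $|v(x)|/\mu(x)$ and summing gives $\|v\|_\mu\le\sqrt m\,\|v\|_1$.

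Since $\|v^\star\|_1\le2H$, we may take $C=4m$. The proof of Theorem 4.4 only needs $\mu$ to be positive where $\phi\ne0$, and each trajectory costs at most $2H$ transitions in expectation. ∎

### A.3 Proof of Proposition 4.7

We combine the classical perceptron argument with the dual scheme of Agrawal and Devanur (2014). Work in the range of $\Psi$ and write $F(v)=f(\Psi v)$, where $f$ is concave and 1-Lipschitz. Start from $\omega_1=0$ and $y_1=0$.

At time $t\le T$, let $v_t=\langle\phi,\omega_t\rangle$, $\pi_t=\pi_{v_t}$ and $r_t=\langle y_t,\psi\rangle$. Draw an advantage sample $(x_t,\hat A_t)$ and a trajectory $\tau_t$ of $\pi_t$. Let $G_t=\hat A_t$ if $v_t(x_t)\ge0$, and $G_t=2H$ otherwise. Put $z_t=\Psi\lambda(\tau_t)$, and let $p_t$ maximize $f(p)-\langle y_t,p\rangle$ over $\|p\|\le H$. Update
$$\omega_{t+1}=\omega_t+G_t\frac{M^{-1}\phi(x_t)}{\mu(x_t)},\qquad y_{t+1}=\mathrm{Proj}_{\|y\|\le1}\Big(y_t-\frac{z_t-p_t}{3H\sqrt T}\Big).$$

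For $v\in\mathcal V$, the inner product associated with $\|\cdot\|_\mu$ satisfies $\langle v,v_{t+1}-v_t\rangle_\mu=G_tv(x_t)/\mu(x_t)$. By (1), its conditional mean is nonpositive for $v=v_t$, and is at least $\langle\lambda^\star-\lambda^{\pi_t},r_t\rangle$ for $v=\lambda^\star$. The first fact and (2) give $\mathbb E\|v_{T+1}\|_\mu^2\le16H^2mT$. The second then gives
$$\mathbb E\sum_t\langle y_t,\Psi\lambda^\star-z_t\rangle\le\mathbb E\langle\lambda^\star,v_{T+1}\rangle_\mu\le4H^2\sqrt{mCT}.$$

By the choice of $p_t$,
$$F^\star\le f(p_t)+\langle y_t,\Psi\lambda^\star-z_t\rangle+\langle y_t,z_t-p_t\rangle.$$
Let bars denote time averages. The regret bound of online gradient descent gives
$$\frac1T\sum_t\langle y_t,z_t-p_t\rangle\le-\|\bar z-\bar p\|+3H/\sqrt T.$$
Concavity and the Lipschitz property give $\frac1T\sum_tf(p_t)\le f(\bar z)+\|\bar z-\bar p\|$.

The uniform mixture of the $\pi_t$ has occupancy measure $\bar\lambda$, and $\mathbb E\|\bar z-\Psi\bar\lambda\|\le2H/\sqrt T$. Adding these bounds gives $F^\star-\mathbb EF(\bar\lambda)\le9H^2\sqrt{mC/T}$. ∎

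## B. Proof of Theorem 5.1

### B.1 Proof sketch

(a) We build about $m/\log m$ locks, each opened by a secret word of $\Theta(m)$ bits. Until its word is known, a lock reveals only $\tilde{\mathcal O}(\varepsilon^2/H^4)$ information per trajectory.

(b) Opening any one lock leaves every lock in essentially the same hidden distribution. Starting from the states of the optimal policy therefore does not reveal which lock it opens.

(c) The utility accepts only words from a large known codebook, which contains exactly one of the secret words. Testing whether a given secret belongs to the codebook requires $\Omega(m)$ information about it, and a constant fraction of the locks must be tested.

(d) Random state names turn this game into an MDP whose optimal occupancy measure is linear in $\mathcal O(m)$ features.

The notation below is local to this appendix. Fix $c_0=2^{-96}$ and $\eta=c_0^2/12$. We choose a large constant $K_0$ and then a much larger $K$. A quantity is *negligible*, written $o$, if these choices make it smaller than $10^{-3}$.

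Let $b$ be the largest power of two not exceeding $m/8$. Let $q=2^d$ be the largest power of two not exceeding $\eta b/\log(b+1)$. Set
$$L=\lfloor H/4\rfloor,\qquad k=\lceil K_0\iota\rceil,\qquad W=48k,\qquad\Delta=\frac{400\varepsilon}{HL},$$
$$N_0=\Big\lfloor\frac{\eta b}{6\Delta^2W^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{qN_0}{10}\Big\rfloor .$$
For large $K$ we have $q\ge100$, $d\le L$, $W\le\min\{L/4,c_0b\}$, $\Delta L\le1/4$ and $\varepsilon\le1/(1600\sqrt b)$. Moreover,
$$\frac{m^2H^4}{K\varepsilon^2\iota^3}\le N\le e^{4\iota}.$$
It suffices to show that $N$ trajectories are not enough.

### B.2 A game with hidden locks

There are $b$ *public* contexts, $b$ *secret* contexts, and two actions $\pm1$. Let $e_1,\dots,e_q\in\{\pm1\}^b$ be known orthogonal rows of a Hadamard matrix. The unknown parameter is $\xi=(\xi_1,\dots,\xi_q)$, where each *word* $\xi_u$ lies in $\{\pm1\}^b$. Define $G_{uu'}=\langle\xi_u,\xi_{u'}\rangle/b$ and
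$$p_u(j)=\frac34\Big(1+e_u(j)\sum_{u'\ne u}G_{uu'}e_{u'}(j)\Big),\quad\text{clipped to }[2/3,5/6].$$
Call $\xi$ *regular* if no clipping is needed.

Lock $u$ has a counter $z_u\in\{0,\dots,k\}$ and an integer debt $c_u\ge0$. Let $\nu(z)\propto(3/4)^z$ on $\{0,\dots,k\}$. In each step, a context is drawn uniformly and the player chooses an action $a$. Every lock is then updated as follows.

| Context | Action | Update of lock $u$ |
|---|---|---|
| public $j$ | $a\ne e_u(j)$ | *reset*: draw $z_u\sim\nu$ and set $c_u=0$ |
| public $j$ | $a=e_u(j)$ | with probability $p_u(j)$, move *up*: $z_u\leftarrow\min(z_u+1,k)$ |
| secret $i$ | $a=\xi_u(i)$ | move *down*: $z_u\leftarrow\max(z_u-1,0)$ |
| secret $i$ | $a\ne\xi_u(i)$ | $z_u$ is unchanged |

After a step that does not reset lock $u$, its debt increases by one if $c_u>0$ or $z_u=k$.

An *episode* starts at a uniform layer $h\in\{0,\dots,L-1\}$, with independent counters $z_u\sim\nu$ and zero debts. It lasts $L-h$ steps. The player then *dials* a lock $u$ and receives a bit with mean $1/2-\Delta c_u$. The player observes only $h$, the contexts and this bit. The game has $N+1$ episodes.

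Let $\theta_{u,w}$ be the strategy that plays $e_u$ on public contexts, plays $w$ on secret contexts, and dials $u$. Let $\ell_u$ be the number of steps after the last reset of lock $u$, or the episode length if there is no reset. The player can compute $\ell_u$, and $c_u\le\ell_u$.

An episode is *lucky for $w$* if it contains $W$ consecutive steps in which
$$\tfrac23\,\#\{\text{public steps}\}-\#\{\text{secret steps with }a=w(i)\}<W/24.\tag{3}$$
Two words are *far* if they agree on at most $0.55b$ coordinates.

**Lemma B.1.**

(i) Let $\xi$ be regular. Under any strategy $\theta_{u^\star,\xi_{u^\star}}$, each counter has law $\nu$ after every step. Each debt stays zero except with probability $L(3/4)^k$.

(ii) Let $w$ be far from $\xi_u$. Under $\theta_{u,w}$, from any initial state of the lock, $c_u\ge\ell_u-W$ except with probability $e^{-W/1600}$.

(iii) Given the contexts and actions of an episode that is not lucky for $\xi_u$, $c_u\ge\ell_u-W$ except with probability $e^{-W/1600}$.

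*Proof.* (i) Lock $u$ moves down with probability $(1+G_{uu^\star})/4$. By orthogonality of the rows $e_{u'}$, it moves up with probability
$$\frac1{2b}\sum_j\frac{1+e_u(j)e_{u^\star}(j)}2\,p_u(j)=\frac34\cdot\frac{1+G_{uu^\star}}4 .$$
This includes the case $u=u^\star$. These moves satisfy detailed balance for $\nu$, and resets preserve $\nu$. A debt can only start when $z_u=k$, and $\nu(k)\le(3/4)^k$.

For (ii) and (iii) we may assume $\ell_u>W$. Consider the first $W$ of the final $\ell_u$ steps. If up moves outnumber down moves by at least $k=W/48$, the counter equals $k$ after one of these steps. In that case $c_u\ge\ell_u-W$.

In (ii), the moves are independent with mean at least $1/3-0.275$. In (iii), every public step in this window moves up with probability at least $2/3$, and (3) fails. It is then enough that the number of up moves is at most $W/48$ below its mean. Hoeffding's inequality gives both claims. ∎

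**Lemma B.2.** Fix a possibly randomized strategy for one episode, and let $p(w)$ be the probability that the episode is lucky for $w$. For uniform $w$ and any positive integer $I\le c_0b/W$,
$$\mathbb E_w\,p(w)^I\le3L^Ie^{-c_0IW}.$$

*Proof.* The left side is the probability that $I$ independent episodes are all lucky for one independent uniform word. Fill unplayed layers with independent contexts and arbitrary actions. Fix one window in each episode, which can be done in at most $L^I$ ways. The windows contain $s=IW$ independent uniform contexts. Summing over them, let
$$T_1=\tfrac23\#\{\text{public}\}-\tfrac12\#\{\text{secret}\},\qquad T_2=\sum_{\text{secret}}a\,w(i).$$

If (3) holds in every window, then $T_1-T_2/2<s/24$. One of three events must then occur.

- $T_1<s/16$. Since $\mathbb ET_1=s/12$, this has probability at most $e^{-s/1600}$.
- At least $s/48$ contexts repeat an earlier one. This has probability at most $2^sc_0^{s/48}=2^{-s}$.
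- The first occurrences of contexts contribute more than $s/48$ to $T_2$. Given the contexts and actions, these terms are independent uniform signs. The probability is at most $e^{-s/4608}$.

Each bound is at most $e^{-c_0s}$. ∎

### B.3 The planted lock is hard to find

**Lemma B.3.** There is a codebook $\mathcal B$ of $\lceil e^{7\eta b}\rceil$ pairwise far words with the following property. For every player there is a lock $u$ such that, if $\xi_u$ is uniform in $\mathcal B$ and the other words are independent and uniform, the last episode dials $u$ with probability at most $1/5$.

*Proof.* Fix $u$. Let $E_u$ be the event that the last episode dials $u$, or that more than $N_0$ of the first $N$ episodes do. Let $U_u$ be the event that some episode is lucky for $\xi_u$. Put $D_u=E_u\cup U_u$.

**Step 1: a modified game.** In the first $N_0$ episodes that dial $u$, replace $c_u$ by $\max(c_u,\ell_u-W)$. In later episodes that dial $u$, return a fair bit. Write $P$ and $P'$ for the original and modified laws.

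Couple the two games until $D_u$ first occurs. This can be checked before the bit of the current episode is drawn. By Lemma B.1(iii), the coupling fails with probability at most $Ne^{-W/1600}$. Thus, for every $\xi$,
$$P(E_u)\le P'(D_u)+o,\qquad P'(D_u)\le P(E_u)+P'(U_u)+o.\tag{4}$$

**Step 2: a likelihood ratio bound.** Let $y$ consist of the words other than $\xi_u$, the row $g=(G_{uu'})_{u'\ne u}$, and the transcript of the game. Let $P'_w$ be the law of $y$ in the modified game when $\xi_u=w$ and the other words are uniform.

Define a reference law $Q$ by two further changes. The row $g$ is drawn independently and uniformly from $\{-1,-1+2/b,\dots,1\}^{q-1}$. The first $N_0$ episodes that dial $u$ use $\ell_u$ as the debt. The other locks depend on $\xi_u$ only through $g$, so $Q$ does not involve $w$.

Let $\Lambda_t(w,y)$ be the density of $P'_w$ with respect to $Q$ after $t$ episodes, and let $\Lambda=\Lambda_{N+1}$. The player's own probabilities cancel in this ratio. Hence the function $\Lambda$ does not depend on the player.

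At most $N_0$ bits have different conditional laws under $P'_w$ and $Q$. For each of them, the means differ by at most $\Delta W$, and the mean under $Q$ lies in $[1/4,1/2]$. Therefore
$$\mathbb E_Q\Lambda_t^2\le(b+1)^q(1+6\Delta^2W^2)^{N_0}\le e^{2\eta b}.$$
With $B=e^{3\eta b}$, we obtain for all $w$ and $t$
$$P'_w(\Lambda_t>B)\le e^{-\eta b}.\tag{5}$$

**Step 3: luck is rare when $w$ is uniform.** Let $p_t(w,y)$ be the probability, given the first $t-1$ episodes, that episode $t$ is lucky for $w$. Given that history, the strategy used in episode $t$ does not depend on $w$. Take $I=\lfloor c_0b/W\rfloor\ge c_0b/(2W)$.

The measure $\Lambda_{t-1}\mathbf 1\{\Lambda_{t-1}\le B\}\,dQ\,dw$ has mass at most one. By (5), Hölder's inequality and Lemma B.2,
$$\mathbb E_w\mathbb E_Q[\Lambda_{t-1}p_t]\le e^{-\eta b}+\big(3BL^Ie^{-c_0IW}\big)^{1/I}\le e^{-\eta b}+3Le^{-c_0W/2}.$$
The last inequality uses $\eta=c_0^2/12$. Summing over $t\le N+1$ shows that $\mathbb E_wP'_w(U_u)$ is negligible.

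**Step 4: choice of the codebook.** Draw the words of $\mathcal B$ independently and uniformly. Some pair fails to be far with probability at most $|\mathcal B|^2e^{-b/200}$, which is negligible.

For each $(u,y)$, consider the function $w\mapsto\min(\Lambda(w,y),B)\,\mathbf 1_{D_u}(w,y)$. By Hoeffding's inequality, its average over $\mathcal B$ exceeds its uniform mean by more than $0.01$ with probability at most $\exp(-2\cdot10^{-4}e^{\eta b})$.

There are at most $\exp(e^{\mathcal O(\iota)})$ pairs $(u,y)$, and $b\ge K\iota/16$. For large $K$, some codebook is therefore pairwise far and satisfies all these inequalities. Fix it. It does not depend on the player.

Integrating the inequalities against $Q$ and using (5) gives, for every player and every $u$,
$$\frac1{|\mathcal B|}\sum_{w\in\mathcal B}P'_w(D_u)\le\mathbb E_wP'_w(D_u)+0.01+e^{-\eta b}.\tag{6}$$

**Step 5: averaging over locks.** Let $P_0$ be the law of the original game when all words are uniform. It does not depend on $u$. At most $1+N/N_0$ of the events $E_u$ can occur together, so some $u$ satisfies
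$$P_0(E_u)\le(1+N/N_0)/q\le0.11.$$
Apply the first inequality of (4), then (6), then the second inequality of (4) and Step 3. When $\xi_u$ is uniform in $\mathcal B$, the probability of $E_u$ is at most $0.12$ plus four negligible terms. This is below $1/5$. ∎

### B.4 The MDP, the features and the utility

Fix $u^\star$. Draw $\xi_{u^\star}$ uniformly from $\mathcal B$ and the other words uniformly. Write $\theta^\star=\theta_{u^\star,\xi_{u^\star}}$. Call $\xi$ *admissible* if it is regular and every $\xi_u$ with $u\ne u^\star$ is far from every codeword.

Admissibility fails with negligible probability. The distance condition fails with probability at most $q|\mathcal B|e^{-b/200}$. For regularity, note that multiplying all words coordinatewise by a common uniform sign vector preserves $G$. Thus $G$ has the same law as for independent uniform words. By Hoeffding's inequality, some clipping is needed with probability at most $2qb\,e^{-b/(162q)}$.

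**Latent dynamics.** Layers $0,\dots,L-1$ carry out the steps of the game. In $d$ further layers, the actions spell the binary index of the dialed lock $u$, and the locks do not move. The process then enters an absorbing state $\oplus$ with probability $1/2-\Delta c_u$, and an absorbing state $\ominus$ otherwise.

The *latent variable* at layer $h$ consists of all counters, all debts (each at most $\min(h,L)$), and the bits dialed so far. At each transition between layers, with a rational probability $\zeta>0$, it is redrawn uniformly among its possible values. We choose $\zeta$ so small that $NL\zeta$ is negligible.

Let $P_h$ be the law of the latent variable at layer $h$ when $\theta^\star$ is run from layer $0$, initialized as in the game. Its probabilities are positive and rational.

**States.** A non-absorbing state consists of a layer, a context if $h<L$, and a *name* in $\{1,\dots,R\}$. At each layer, partition the names uniformly at random into one cell per latent value, with cell sizes $RP_h(\cdot)$. Here $R$ is a large common multiple of all denominators, over all $(u^\star,\xi)$.

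A transition reads the latent variable from the name and updates it. It then draws a uniform name in the new cell and a fresh uniform context. For fixed partitions this is an MDP.

The distribution $\rho$ gives mass $1/4$ to each absorbing state. It spreads the remaining mass evenly over the $L+d$ layers, with uniform contexts and names.

**Features.** Let all strategies $\theta_{u,w}$ play $+1$ in the absorbing states. A uniform name at layer $h$ has latent law $P_h$. Under $\theta^\star$, the next latent variable has law $P_{h+1}$, so the next name is again uniform. Hence the state occupancy of $\theta^\star$ is uniform within each layer. The total occupancy $\kappa_h$ of layer $h$ depends only on $\rho$ and $\gamma$.

It follows that $\lambda^{\theta^\star}$ lies exactly in the span of the following $4b+2d+2\le m$ features:

- for each context and action, its indicator multiplied by $\kappa_h$;
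- for each dialing layer and action, its indicator;
- the indicators of $(\oplus,+1)$ and $(\ominus,+1)$.

Since $L+d\le H/2$, every layer has $\rho$-mass at least $1/H$. As $\kappa_h\le1$, the ratio $(1-\gamma)\lambda^{\theta^\star}/\mu$ is at most $2$ in the layers. It is at most $8$ in the absorbing states. Therefore $\|\lambda^{\theta^\star}\|_\mu^2\le8H^2$.

**Utility.** Let $\Theta=\{\theta_{u,w}:u\le q,\ w\in\mathcal B\}$ and $r=\frac12\mathbf 1_\oplus$. For $\theta\in\Theta$, let $\chi_\theta$ be the indicator of the non-absorbing state-action pairs whose action differs from that of $\theta$. Define
$$F(v)=\max_{\theta\in\Theta}\Big\langle r-\frac{\chi_\theta}{2\sqrt b},\ v\Big\rangle .$$

Group state-action pairs into the classes (context, action), (dialing layer, action), $\oplus$ and $\ominus$. Let $\psi(x)$ be the indicator vector of the class of $x$. Each reward in the maximum is constant on classes. Its vector of class values has squared norm $1/4+(2b+d)/(4b)\le1$. So Assumption 4.1 holds.

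None of $\rho$, $\phi$ and $F$ depends on $u^\star$, on $\xi$ or on the partitions.

**Lemma B.4.** If $\xi$ is admissible, then $\theta^\star$ is optimal. Moreover, every $\varepsilon$-optimal policy dials $u^\star$ with probability at least $49/50$, given that it starts in a layer $h<L$.

*Proof.* The absorption time $T$ does not depend on the policy, and $\gamma^T\ge1-(L+d)/H\ge1/2$. Hence
$$\langle r,\lambda^\pi\rangle=V_0-\tfrac12H\Delta\,\mathbb E_\pi[\gamma^Tc],$$
where $V_0$ is a constant and $c\in[0,L]$ is the debt of the dialed lock. We set $c=0$ for a start in an absorbing state. Recall that $\frac12H\Delta L=200\varepsilon$.

For $\theta^\star$, Lemma B.1(i) shows that the subtracted term is at most $\varepsilon/2$. For every other $\theta_{u,w}\in\Theta$, the word $w$ is far from $\xi_u$. The start is in a layer $h\le L/2$ with probability at least $1/8$. In that case Lemma B.1(ii) gives $c\ge L/4$ with probability at least $0.9$. The subtracted term is then at least $2.8\varepsilon$. Consequently,
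$$\langle r,\lambda^\theta\rangle\le\langle r,\lambda^{\theta^\star}\rangle-2\varepsilon\qquad\text{for all }\theta\in\Theta\setminus\{\theta^\star\}.\tag{7}$$

Let $\pi$ be any policy, and let $\delta_\theta$ be the probability that it deviates from $\theta$ before absorption. Coupling the two until the first deviation gives $\langle r,\lambda^\pi-\lambda^\theta\rangle\le200\varepsilon\delta_\theta$. Also $\langle\chi_\theta,\lambda^\pi\rangle\ge\delta_\theta/2$ and $1/(4\sqrt b)\ge400\varepsilon$. Therefore
$$F(\lambda^\pi)\le\max_{\theta\in\Theta}\big(\langle r,\lambda^\theta\rangle-200\varepsilon\delta_\theta\big).$$

Since $F(\lambda^{\theta^\star})\ge\langle r,\lambda^{\theta^\star}\rangle$, inequality (7) shows that $\theta^\star$ is optimal. It also shows that every $\varepsilon$-optimal policy has $\delta_{\theta^\star}\le1/200$. The layers $h<L$ have $\rho$-mass at least $1/4$, which gives the last claim. ∎

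### B.5 End of the proof of Theorem 5.1

Suppose that an agent meets the requirement of the theorem with $N$ trajectories. After it finishes, run its output policy once, from $\rho$ conditioned on $h<L$.

Every admissible instance satisfies Assumption 4.2 with $\varepsilon_{\rm app}=0$ and $C=8$. By Lemma B.4, for every $u^\star$, the extra trajectory dials $u^\star$ with probability at least
$$(1-o)\cdot\frac23\cdot\frac{49}{50}>0.6.$$

We now turn the agent into a player of the game through three changes. Each has negligible total variation cost.

1. **Replace the names by independent uniform names.** Reveal the partitions only as names are drawn. Given the latent variables and the past, the next name repeats an earlier name of its layer with probability at most $(N+1)/(R\min P_h)$. Otherwise it is uniform among the unseen names. The cost therefore tends to zero as $R\to\infty$, uniformly over agents.
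2. **Remove the redraws.** This costs $\mathcal O(NL\zeta)$, including their effect on the laws $P_h$.
3. **Start every trajectory with counters drawn from $\nu$ and zero debts.** After the first two changes, the contexts, the actions and the dialed lock are independent of the initial counters and debts. Only the marginal initial law of the dialed lock affects the outcome. By Lemma B.1(i), for regular $\xi$ the cost is at most $(N+1)L(3/4)^k$.

After these changes, a trajectory that starts in a layer $h<L$ is an episode of the game. A trajectory that starts in a dialing layer ends with a fair bit, and one that starts in an absorbing state stays there. A player can simulate these last two kinds, as well as the names, on its own. It adds dummy episodes so that the extra trajectory is episode $N+1$.

This player does not depend on $u^\star$. For every $u^\star$, its last episode dials $u^\star$ with probability greater than $1/2$. This contradicts Lemma B.3. ∎
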